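# On the Worst-Case Reach of Ground-truth Databases for Image Retrieval by Example

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Similarity measures are compared on small labeled databases and then used on large ones. We determine how far such a comparison can be trusted, assuming only that all classes are independent draws from one population. The labeled database has $n$ classes and the large one has $N\ge3n$. Each class has $m$ images, one of which is its query. For a norm with strict kissing number $\kappa$, put
$$\theta=\frac nN\,\log_+\frac{n}{m\kappa}.$$
As $n\to\infty$, the precision at a fixed rank on the large database can be predicted with vanishing worst-case error if and only if $\theta\to\infty$. The best error is then $e^{-(1+o(1))\theta}$. At rank one, when $N/n\to\infty$, the best error equals, up to $o(1)$, the uniform distance from $e^{-s^2}$ to the functions of bandwidth $2\sqrt\theta$. The norm and the dimension may vary with $n$, and the upper bounds hold for every similarity measure with finite $\kappa$. At rank one we also give a rule for choosing among measures, and confidence intervals in which $\kappa$ is replaced by a quantity determined by the data.

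## 1. INTRODUCTION

Tarel and Boughorbel [16] raise two objections to choosing a similarity measure by experiment. There are too many measures to try, and the winner on a small ground-truth database need not win on a larger one. They respond with a parametric model, and with rules for designing ground-truth databases drawn from simulations. We take up the second objection without such a model. What can an experiment on $n$ classes establish about retrieval among $N$ classes?

This question has since been studied as performance extrapolation. Zheng, Achanta and Benjamini [19] showed that accuracy on $N$ classes is a moment of a one-dimensional distribution, and estimated it by regression. Other predictors appear in [9, 13, 14]. We know of no earlier distribution-free guarantee for $N$ much larger than $n$. For classification in general, none is possible (Section 3.1).

One special case is well understood. If the measure only tests equality, the problem is that of unseen species [6]. Prediction is then possible up to order $n\log n$ [10, 17]. Polyanskiy and Wu [11] found the optimal normalized error for the number of new species, $n^{-\min(1/2,\,n/N)}$, up to logarithmic factors.

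Retrieval has an additional difficulty. A single image can be the nearest neighbor of many queries, a phenomenon known as hubness [12]. A hub that is missing from the labeled database may ruin the large one. We show that the kissing number $\kappa$ measures this danger exactly: for a norm, the reach of the experiment is $n\log(n/m\kappa)$. Since $\kappa$ is exponential in the dimension for the usual norms, the worst-case reach collapses at a dimension of order $\log n$. At rank one we also find the limiting error throughout the critical range. To our knowledge, this limit is new even for species.

Section 2 gives the model and the main theorem. Section 3 bounds the influence of hubs, and Section 4 studies the limit curve. Section 5 builds the predictors, and Section 6 proves that they cannot be improved. Section 7 applies the results to the choice of a measure and the design of ground-truth databases.

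## 2. STATISTICAL MODEL

A *class* is a tuple of $m\ge2$ images. Its first image is its *query*, and the others are the *mates*. A *population* is any probability distribution on such tuples. A database of size $N$ consists of $N$ independent classes.

A query $q$ is compared with all the other images of the database, including the other queries. They are sorted by increasing $S(q,\cdot)$, with ties resolved against the mates. For $1\le k\le m-1$, the *precision* $P_N$ at rank $k$ is the expected fraction of mates among the first $k$ images.

If each class is listed in random order, $P_N$ is an average over all images used as queries. With $k=m-1$ it is then the average precision of [16], with the query left out of its own answer.

We observe a database of size $n\ge2$. The best worst-case error is
$$\mathcal E_k=\inf_{\hat P}\ \sup_{\text{populations}}\ \mathbb E\,|\hat P-P_N|.$$
All functions are assumed measurable. The letter $C$ denotes absolute constants, and $C_k$, $C_\eta$ denote constants that depend only on the subscript.

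The *kissing number* $\kappa$ of $S$ is the largest number of points $q_i$ for which some point $x$ satisfies
$$S(q_i,x)<S(q_i,q_j)\qquad\text{for all }i\ne j. \tag{1}$$
For a norm, take $x=0$. If $\|q_i\|\le\|q_j\|<\|q_i-q_j\|$, the normalized vectors are at distance at least
$$\frac{\|q_i-q_j\|-\|q_j\|+\|q_i\|}{\|q_i\|}>1.$$
So $\kappa$ is the strict kissing number, the largest number of unit vectors at mutual distances greater than 1. In dimension $d$ it is at most $3^d$. It equals $2^d$ for $L_\infty$, and lies between $2^{0.2d}$ and $2^{0.41d}$ for $L_2$ when $d$ is large [4].

Write $\log_+=\max(\log,0)$, and define
$$t=\frac Nn,\qquad \theta=\frac1t\log_+\frac n{m\kappa},\qquad 
A(\theta)=\inf_\mu\ \sup_{s\ge0}\Big|e^{-s^2}-\int\cos(\xi s)\,\mu(d\xi)\Big|, \tag{2}$$
where $\mu$ ranges over finite signed measures on $[0,2\sqrt\theta]$.

**Theorem 1.** *Fix $k$, and let $n\to\infty$ with $N\ge3n$. Let $S$ be the distance of a norm on $\mathbb R^d$. The norm, $d$ and $m>k$ may depend on $n$.*

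*(a) $\mathcal E_k\to0$ if and only if $\theta\to\infty$.*

*(b) If $\theta\to\infty$, then $\mathcal E_k=e^{-(1+o(1))\theta}=(m\kappa/n)^{(1+o(1))n/N}$.*

*(c) If $N/n\to\infty$, then $\mathcal E_1-A(\theta)\to0$.*

*The upper bounds hold for every similarity measure with finite $\kappa$.*

The theorem covers the measures $S_{\alpha,\beta}$ of [16] on $[0,1]^d$, for $\alpha>0$ and $\beta\ge1$. After a change of coordinates they rank images as $L_\beta$ does, and our hard populations can be scaled into any open set.

## 3. HUBS

### 3.1 Classification

It matters that the queries belong to the database. Suppose instead that each class has a query and one stored image, and that only stored images are searched, as in classification by prototypes.

In the Euclidean plane, let a class be $(v/3,v)$ with $v$ uniform on the unit circle. The precision is 1 for every $N$. Now add the class $(0,0)$ with probability $\epsilon=(nN)^{-1/2}$. The origin is closer to $v/3$ than $v$ is, so the precision becomes at most $(1-\epsilon)^{N-1}$.

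As $t\to\infty$, this precision tends to 0. Yet the two samples of size $n$ are within $n\epsilon=t^{-1/2}$ in total variation. The best worst-case error therefore tends to $1/2$, already in dimension two.

### 3.2 Retrieval by Example

Attach to class $i$ a ball $B_i=\{z:S(q_i,z)\le r_i\}$ around its query, passing through one of its mates. Unless stated otherwise, this is the nearest mate. Another class *intrudes* on $i$ if it has an image in $B_i$. Let $R_i$ be the number of intruders in the observed database.

Let $\hat\kappa$ be the largest number of observed balls that have a common point while none contains the query of another. By (1), $1\le\hat\kappa\le\kappa$. Maurer [8] uses such a quantity, for balls of equal radius, to study missing mass in metric spaces. The next lemma is a form of Stone's lemma [15], and bounds of this type were applied to leave-one-out estimates in [5].

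**Lemma 2.** *For every point $x$ and every $r\ge0$, at most $(2r+1)\hat\kappa$ indices satisfy $x\in B_i$ and $R_i\le r$.*

*Proof.* Join two such indices if one intrudes on the other. The average degree is at most $2r$. By Turán's theorem, some independent set contains a fraction at least $1/(2r+1)$ of the indices. Its size is at most $\hat\kappa$, because a query is an image of its class. ∎

**Lemma 3.** *Let $Z=\frac1n\sum_iF_i$, where $F_i$ is a fixed function of class $i$ and the multiset of its intruders. Suppose this function is at most $be^{-R/L}$ in absolute value whenever there are $R$ intruders, where $L\ge1$.*

*(i) $\operatorname{Var}Z\le33\,b^2L^2m\,\mathbb E\hat\kappa/n$.*

*(ii) For $0<u\le n/(m\kappa)$, we have $|Z-\mathbb EZ|\le22\,bL\sqrt{m\kappa u/n}$ with probability at least $1-2e^{-u}$.*

*(iii) Given class 1, let $U$ be the probability that an independent class intrudes on it. Replacing the binomial number of intruders by a Poisson number of mean $nU$ changes the conditional mean of $F_1$ by at most $6b\sqrt{L/n}$.*

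*Proof.* Let $Z_j$ be the same sum, still divided by $n$, computed after deleting class $j$. Then
$$n|Z-Z_j|\le b(1+2D_j),\qquad D_j=\sum_{i:\ j\text{ intrudes on }i}e^{-(R_i-1)/L}.$$
By Lemma 2 and summation by parts, each image of class $j$ contributes to $D_j$ at most
$$\hat\kappa\sum_{r\ge1}(2r+1)\big(e^{-(r-1)/L}-e^{-r/L}\big)\le5L\hat\kappa.$$
Also $\sum_jD_j=\sum_iR_ie^{-(R_i-1)/L}\le nL$. Hence
$$\max_j|Z-Z_j|\le\frac{11\,bLm\hat\kappa}n,\qquad \sum_j(Z-Z_j)^2\le\frac{33\,b^2L^2m\hat\kappa}n. \tag{3}$$
The Efron–Stein inequality, $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$, gives (i).

For (ii) we use the modified logarithmic Sobolev inequality [2, Theorem 6.6]. With $\varphi(x)=e^x-x-1$, and for any $Z_j$ not depending on the $j$th variable, it states that
$$\operatorname{Ent}(e^{aZ})\le\sum_j\mathbb E\big[e^{aZ}\varphi(-a(Z-Z_j))\big].$$
Put $v=121b^2L^2m\kappa/n$. Since $\varphi(x)\le x^2$ on $[-1,1]$, (3) and Herbst's integration give
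$$\log\mathbb Ee^{a(Z-\mathbb EZ)}\le va^2\qquad\text{for }|a|\le \frac n{11bLm\kappa}.$$
Apply Markov's inequality with $a=\pm\sqrt{u/v}$, which is in this range.

For (iii), a binomial law with success probability $U$ is within $U$, in total variation, of the Poisson law with the same mean [1]. So our two laws are within $2U$, and the change is at most $4bU$. On the other hand, each of the two means is at most $be^{-nU/(4L)}\le4bL/(nU)$ in absolute value. Finally, $\min(4bU,\,8bL/(nU))\le6b\sqrt{L/n}$. ∎

## 4. THE LIMIT CURVE

We use the identity
$$e^{-s^2}=\frac1{\sqrt\pi}\int_0^\infty e^{-\xi^2/4}\cos(\xi s)\,d\xi. \tag{4}$$

**Lemma 4.** *The function $A$ is continuous and nonincreasing on $[0,\infty)$, with $A(0)=1/2$ and*
$$\tfrac14e^{-(\sqrt\theta+1)^2}\le A(\theta)\le e^{-\theta}. \tag{5}$$
*For each $\theta>0$ there are probability measures $\nu_\pm$ on $[0,\infty)$ whose cosine transforms agree on $[0,2\sqrt\theta]$ and which satisfy*
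$$\int e^{-s^2}d(\nu_+-\nu_-)\ge2A(\theta).$$

*Proof.* Truncating (4) at $2\sqrt\theta$ gives the upper bound. For the lower bound, let
$$\psi(s)=\frac{1-\cos s}{\pi s^2}\cos\big((2\sqrt\theta+1)s\big),\qquad s\in\mathbb R.$$
Then $\|\psi\|_1\le1$, and for $\xi\ge0$,
$$\int\psi(s)\cos(\xi s)\,ds=\tfrac12\big(1-|\xi-2\sqrt\theta-1|\big)_+.$$
So $\psi$ annihilates every approximant in (2), and $A(\theta)\ge\int\psi(s)e^{-s^2}ds$. By (4) this integral is at least $e^{-(\sqrt\theta+1)^2}/(2\sqrt\pi)$.

Monotonicity and $A(0)=1/2$ are clear. Since $|e^{-x}-e^{-ax}|\le|\log a|$ for $x\ge0$, dilating an approximant gives $|A(\theta)-A(\theta')|\le|\log(\theta/\theta')|$.

For continuity at 0, an approximant $h$ with error at most 1 has $|h|\le2$. Bernstein's inequality then gives $|h'|\le4\sqrt\theta$. Thus $2A(\theta)\ge1-e^{-s^2}-4s\sqrt\theta$ for every $s\ge0$, and we take $s=\theta^{-1/4}$.

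Finally, the cosine transforms of integrable functions on $[0,2\sqrt\theta]$ form a subspace of $C_0[0,\infty)$ at distance at least $A(\theta)$ from $e^{-s^2}$. The Hahn–Banach and Riesz theorems give a signed measure $\Delta$ of norm 1 that annihilates this subspace and has $\int e^{-s^2}d\Delta\ge A(\theta)$. Its cosine transform is continuous, so it vanishes on all of $[0,2\sqrt\theta]$. In particular $\Delta$ has total mass 0. Take $\nu_\pm=2\Delta_\pm$. ∎

Hermite polynomials connect cosines with counts. Write
$$\pi_j(x)=e^{-x}\frac{x^j}{j!},\qquad c_j(\omega)=\frac{H_{2j}(\omega/2)}{H_{2j}(0)}.$$
We use $H_{2j}(0)=(-1)^j(2j)!/j!$ and the inequality $|H_j(y)|\le\sqrt{2^jj!}\,e^{y^2/2}$ from [7].

Take the real part of $e^{2yz-z^2}=\sum_jH_j(y)z^j/j!$ at $z=i\sqrt x$. This gives
$$\sum_j\pi_j(x)c_j(\omega)=\cos(\omega\sqrt x),\qquad|c_j(\omega)|\le\sqrt{2j+1}\,e^{\omega^2/8}. \tag{6}$$
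Conversely, integrating (4) by parts $2j$ times gives
$$\pi_j(x)=\int_0^\infty b_j(\omega)\cos(\omega\sqrt x)\,d\omega,\qquad|b_j(\omega)|\le\frac{e^{-\omega^2/8}}{\sqrt\pi}, \tag{7}$$
where $b_j(\omega)=(-1)^jH_{2j}(\omega/2)e^{-\omega^2/4}/(\sqrt\pi\,4^jj!)$. The exponentials in (6) and (7) are reciprocal, which is why our upper and lower bounds meet.

## 5. PREDICTION OF THE PRECISION

In this section $S$ is arbitrary and $t\ge2$.

### 5.1 Rank One

Choose $\lambda\ge1$ and a signed measure $\mu$ on $[0,2\sqrt{\lambda/t}]$, with cosine transform $h$. Put
$$\rho=\frac\lambda{\lambda+1},\qquad t'=1+\frac{t-1}\rho,\qquad g(j)=\rho^j\int c_j(\xi\sqrt{t'})\,\mu(d\xi).$$
The predictor is
$$Z=\frac1n\sum_{i=1}^n g(R_i).$$

By (6),
$$G(x):=\sum_j\pi_j(x)g(j)=e^{-(1-\rho)x}\,h\big(\sqrt{t'\rho x}\big).$$
Since $1-\rho+t'\rho=t$, it follows that
$$|G(x)-e^{-tx}|\le|h(s)-e^{-s^2}|,\qquad\text{where } s^2=t'\rho x\ge tx/2. \tag{8}$$

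On the support of $\mu$ we have $t'\xi^2/8\le t\xi^2/8+1/2$. Also $\rho\le e^{-1/(2\lambda)}$. Therefore
$$|g(j)|\le C\sqrt\lambda\,\Gamma\,e^{-j/(4\lambda)},\qquad\Gamma=\int e^{t\xi^2/8}\,|\mu|(d\xi), \tag{9}$$
and Lemma 3 applies with $bL=C\lambda^{3/2}\Gamma$.

A query succeeds at rank one exactly when it has no intruder. So $P_N=\mathbb E(1-U)^{N-1}$, as in [19]. On $[0,1]$, the functions $(1-U)^{N-1}$ and $e^{-NU}$ differ by at most $2/N$. Using Lemma 3(iii), and (8) with $x=nU$, we get
$$|\mathbb EZ-P_N|\le\sup_s|h(s)-e^{-s^2}|+\frac{C(1+\lambda\Gamma)}{\sqrt n}. \tag{10}$$

Let $\hat P_\lambda$ be the predictor obtained by taking for $\mu$ the Gaussian density in (4), truncated at $2\sqrt{\lambda/t}$. Its weights are a regularized form of the Good–Toulmin weights $(1-t)^j$.

**Theorem 5.** *Let $k=1$ and $N\ge2n$. The following hold for every similarity measure and every population.*

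*(i) For $\lambda\ge1$ and $1\le u\le n/(m\kappa)$, with probability at least $1-2e^{-u}$,*
$$|\hat P_\lambda-P_N|\le e^{-\lambda/t}\Big(1+C\lambda^2e^{\lambda/2}\sqrt{m\kappa u/n}\Big).$$

*(ii) For $0<\delta<1$, with probability at least $1-\delta$, simultaneously for all integers $\lambda\ge1$,*
$$|\hat P_\lambda-P_N|\le e^{-\lambda/t}\Big(1+C\delta^{-1}\lambda^3e^{\lambda/2}\sqrt{m\hat\kappa/n}\Big).$$

*Proof.* For this $\mu$, the supremum in (10) is at most $e^{-\lambda/t}$. Since $t\ge2$, we have $\Gamma\le\sqrt\lambda\,e^{\lambda/2-\lambda/t}$. Part (i) follows from Lemma 3(ii).

For (ii), apply Lemma 3(i) and Chebyshev's inequality, allowing failure probability $\delta/(4\lambda^2)$ for each $\lambda$. These probabilities sum to less than $\delta/2$. It remains to replace $\mathbb E\hat\kappa$ by $\hat\kappa$.

Deleting a class lowers $\hat\kappa$ by at most 1, and does so for at most $\hat\kappa$ classes. So $\operatorname{Var}\hat\kappa\le\mathbb E\hat\kappa$ by Efron–Stein. If $\mathbb E\hat\kappa\ge8/\delta$, then $\hat\kappa\ge\mathbb E\hat\kappa/2$ with probability at least $1-\delta/2$. Otherwise we use $\hat\kappa\ge1$. In both cases $\mathbb E\hat\kappa\le8\hat\kappa/\delta$ with that probability. ∎

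Part (ii) allows $\lambda$ to be chosen from the data. It applies even when $\kappa$ is infinite.

### 5.2 Fixed Rank

We now prove the upper bound in Theorem 1(b). The $j$th nearest mate is among the first $k$ answers exactly when the ball through it contains at most $k-j$ images of other classes. The precision is the average of these $k$ probabilities, so it suffices to predict each one.

Fix $j\le k$, and use the balls through the $j$th mates. Call a set of intruders *light* if together they have at most $k-j$ images in the ball. Given class 1, let $a_l$ be the probability that $l$ independent intruders form a light set. Thus $a_l=0$ for $l\ge k$.

Put $x=nU$. By Lemma 3(iii), applied at size $N$, the conditional probability to be predicted is within $C_k/\sqrt N$ of
$$\sum_{l<k}a_l\frac{(tx)^l}{l!}\,e^{-tx}.$$

For an observed query with $R$ intruders, let $T_l$ count its light sets of size $l$. Take
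$$F=\sum_{l<k,\ l\le R}t^l\,T_l\,g(R-l).$$
If $R$ is Poisson with mean $x$, the mean of $F$ is $\sum_{l<k}a_l\frac{(tx)^l}{l!}G(x)$. By (8), the two sums differ by at most
$$C_k\sup_s\,(1+s^2)^k\,|h(s)-e^{-s^2}|. \tag{11}$$

Suppose $\theta\to\infty$, and set
$$\Lambda=\theta t=\log\frac n{m\kappa},\qquad\lambda=\Lambda-(4k+4)\log\Lambda,\qquad\sigma=2\sqrt{\lambda/t}.$$
Then $\lambda/t\sim\theta$, and eventually $t\le\Lambda$.

Let $\mu$ be the density in (4) multiplied by $\chi(\xi-\sigma)$. Here $\chi$ is a fixed smooth function that decreases from 1 to 0 on $[-1,0]$ and is constant on each side. Integration by parts bounds (11) by
$$C_k\,\sigma^{2k}e^{-(\sigma-1)^2/4}=e^{-(1+o(1))\theta}.$$

We still have $\Gamma\le\sqrt\lambda\,e^{\lambda/2-\lambda/t}$. By (9),
$$|F|\le C_k(t\lambda)^k\lambda\,e^{\lambda/2-\lambda/t}\,e^{-R/(8\lambda)}.$$
By Lemma 3(i) and (iii), the remaining errors of the average of $F$ are at most
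$$C_k\Lambda^{2k+2}e^{(\lambda-\Lambda)/2}e^{-\lambda/t}=C_ke^{-\lambda/t}.$$
This proves $\mathcal E_k\le e^{-(1+o(1))\theta}$.

## 6. LIMITS OF PREDICTION

**Theorem 6.** *Let $S$ be the distance of a norm, $N\ge3n$ and $0<\eta\le1/10$. Let $\ell$ be an integer with $1\le\ell\le\min\big(n,\lfloor(m-1)/k\rfloor\kappa\big)$. Then*
$$\mathcal E_k\ge(1-6\eta)A(\theta')-C_\eta\sqrt{\frac1n+\frac\ell N},\qquad\text{where }\ \theta'=\frac{1+6\eta}t\log\frac{18N}{\eta^8\ell}.$$

We build two random populations with different precisions and nearly identical samples. Obtaining such a pair from the dual of an approximation problem is a standard method; see [3, 11, 18]. Throughout the proof,
$$W_0=(1+4\eta)n,\qquad\tau=N/W_0,\qquad w=\eta/t.$$

### 6.1 Two Poisson Mixtures

Take the measures of Lemma 4 for $\theta'$, and transport them by $y=s^2/(\tau+\eta)$. Keep the names $\nu_\pm$. Define
$$\gamma_\pm(dy)=e^{-\eta y}\big(\nu_\pm(dy)+\eta^2dy\big),\qquad f_\pm(j)=\int\pi_j(y)\,\gamma_\pm(dy).$$
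Each $\gamma_\pm$ has mass at most $1+\eta$, first moment at most $1/\eta$, and second moment at most $C_\eta$.

We have $e^{-\eta y}\pi_j(y)=(1+\eta)^{-j}\pi_j((1+\eta)y)$. Expand the last factor by (7). The frequencies with $\omega^2\le4\theta'\tau/(1+\eta)$ cancel between $\nu_+$ and $\nu_-$. Hence
$$|f_+(j)-f_-(j)|\le(1+\eta)^{-j}\epsilon,\qquad\text{where }\ \epsilon^2=9e^{-\theta'\tau/(1+\eta)}\le\frac{\eta^8\ell}{2N}. \tag{12}$$
The Lebesgue part of $\gamma_\pm$ gives $f_\pm(j)\ge\eta^2(1+\eta)^{-j-1}$. Therefore
$$\sum_j\Big(\sqrt{f_+(j)}-\sqrt{f_-(j)}\Big)^2\le\frac{2\epsilon^2}{\eta^3}\le\frac{\eta^5\ell}N. \tag{13}$$

### 6.2 Two Random Populations

A population will be a finite list of tuples, called *types*, drawn with probabilities proportional to given weights.

Choose $v_1,\dots,v_\kappa$ with $\|v_i\|<\|v_i-v_j\|$ for $i\ne j$. The *leaves* around a center $x$ are the types
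$$(x+v_i,\ x+2v_i,\ \dots,\ x+2v_i).$$
The ball of leaf $i$ has radius $\|v_i\|$ and contains $x$. It contains no image of another leaf around $x$, because
$$\|v_i-2v_j\|\ge2\|v_i-v_j\|-\|v_i\|>\|v_i\|.$$

Types are grouped into *sites*, each carrying a mark $y\ge0$. Fix a point $z$ far from all sites. There are two cases.

- **Case A: $\ell w<\eta^{-2}$.** Put $M=n$. The marks form a Poisson process with intensity $n\gamma_\pm(dy)/(y+w)$. A site consists of a single leaf, of weight $y+w$.
- **Case B: $\ell w\ge\eta^{-2}$.** Put $M=n/(\ell w)$. The marks form a Poisson process with intensity $M\gamma_\pm(dy)$. A site has $\ell$ leaves of weight $w$, arranged around $\lceil\ell/\kappa\rceil$ distant centers. It also has a *hub* type of weight $y$. The hub has query $z$, and its mates are the centers, each repeated at least $k$ times.

In both cases,
$$1\le M\le\min\Big(n,\ \frac N{\eta^3\ell}\Big),\qquad\frac1M\le\frac1n+\frac\ell N. \tag{14}$$
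Each site is placed independently and uniformly at one of finitely many widely separated locations. We take so many locations that, with probability at least $1-1/n$, no two sites share one.

In both cases, the expected weight of the leaves with marks in $dy$ is $n\gamma_\pm(dy)$. The expected weight of the hubs is at most $\eta n$.

Finally, add a *filler* type $(z,\dots,z)$. Give it a fixed weight, the same for both signs, such that the total weight $W$ has mean $W_0$ under the sign $+$. The filler weight is at least $2\eta n$.

By (12), the masses and first moments of $\gamma_+$ and $\gamma_-$ differ by at most $C_\eta\epsilon$, and $\epsilon\le M^{-1/2}$. The variance formula for Poisson sums gives $\operatorname{Var}W\le C_\eta n^2/M$. Under both signs, therefore,
$$\mathbb E|W-W_0|\le C_\eta\, nM^{-1/2}. \tag{15}$$

### 6.3 The Precisions Differ

Suppose no two sites share a location. The intruders on a leaf are the classes of its own type and, in Case B, those of its hub type. These types have total weight $y+w$. Each intruder has at least $k$ images in the ball. So the leaf's query has precision 1 if it has no intruder, and 0 otherwise.

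Hub and filler queries have precision 0 as soon as another class is a filler. On the event $|W-W_0|\le W_0/2$, it follows that
$$\Big|P_N-\frac1W\sum_{\text{leaves}}(\text{weight})\Big(1-\frac{y+w}W\Big)^{N-1}\Big|\le\frac{C_\eta}N.$$

Replace the power by an exponential, at cost $2/N$. Then replace $W$ by $W_0$, at cost $C|W-W_0|/W_0$. The result is a Poisson sum with variance at most $C_\eta/M$ and mean
$$p_\pm=\frac{e^{-\tau w}}{1+4\eta}\int e^{-\tau y}\,\gamma_\pm(dy)\in[0,1].$$
By (15), the excluded events have probability at most $C_\eta M^{-1/2}$. Using Lemma 4 and $\tau w\le\eta$, we obtain
$$\mathbb E_\pm|P_N-p_\pm|\le C_\eta M^{-1/2},\qquad p_+-p_-\ge2(1-5\eta)A(\theta'). \tag{16}$$

### 6.4 The Samples Are Close

First draw each type a Poisson number of times, with mean equal to its weight.

In Case B, let $\phi_j$ count the sites whose hub is drawn $j$ times, for $j\ge0$. The $\phi_j$ are independent Poisson variables with means $Mf_\pm(j)$.

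In Case A, let $\phi_j$ count the sites whose leaf is drawn $j$ times, for $j\ge1$. They are independent Poisson variables with means
$$\frac Mj\int\pi_{j-1}(y+w)\,\gamma_\pm(dy).$$
The integrals form the convolution of $f_\pm$ with a Poisson law. Convolution and division by $j$ can only decrease the sum in (13).

In either case, the sample can be generated from $(\phi_j)$ without knowing the sign. Two products of Poisson laws with means $\alpha_j$ and $\alpha_j'$ are within $\big(\sum_j(\sqrt{\alpha_j}-\sqrt{\alpha_j'})^2\big)^{1/2}$ in total variation. By (13) and (14), our two Poisson samples are within $\eta$.

To obtain a database of size $n$, order the sample at random and keep its first $n$ classes, adding independent draws if there are too few. By (15), extra draws are needed with probability at most $C_\eta M^{-1/2}$. The laws of the two databases are therefore within $V=\eta+C_\eta M^{-1/2}$ in total variation.

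Every predictor then satisfies
$$\mathbb E_+|\hat P-p_+|+\mathbb E_-|\hat P-p_-|\ge(p_+-p_-)(1-V).$$
Together with (14) and (16), this proves Theorem 6. ∎

### 6.5 Proof of Theorem 1

Except where stated otherwise, take the largest admissible $\ell$ in Theorem 6. Since $\lfloor(m-1)/k\rfloor\ge m/(2k)$,
$$\theta'\le(1+6\eta)\Big(\theta+\frac{\log(C_\eta kt)}t\Big). \tag{17}$$

**Part (b).** The upper bound was proved in Section 5.2. By (5) and (17), $A(\theta')\ge e^{-(1+6\eta+o(1))\theta}$. The remainder in Theorem 6 is at most $C_\eta\sqrt{m\kappa/n}\le C_\eta e^{-3\theta/2}$, which is negligible when $\eta<1/12$. Let $\eta\to0$.

**Part (c).** By passing to subsequences, assume that $\theta\to\theta_0\in[0,\infty]$. The case $\theta_0=\infty$ follows from (b) and (5). Otherwise Theorem 6, (17) and the continuity of $A$ give $\liminf\mathcal E_1\ge A(\theta_0)$.

If $\theta_0=0$, the constant predictor $1/2$ matches this bound. If $\theta_0>0$, fix $0<\theta_1<\theta_0$ and a measure $\mu$ on $[0,2\sqrt{\theta_1}]$. Use the predictor of Section 5.1 with $\lambda=\theta_1t$. Then $\Gamma\le\|\mu\|e^{\lambda/2}$.

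Its standard deviation and the last term of (10) are at most
$$C\|\mu\|\lambda^{3/2}e^{(\theta_1-\theta)t/2}+C/\sqrt n,$$
which tends to 0. Optimizing over $\mu$ gives $\limsup\mathcal E_1\le A(\theta_1)$. Let $\theta_1\uparrow\theta_0$.

**Part (a).** One direction follows from (b). For the other, pass to a subsequence on which $\theta$ is bounded and $t$ either tends to infinity or is bounded.

If $t\to\infty$, then Theorem 6, (17) and (5) keep $\mathcal E_k$ away from 0.

If $t$ is bounded, so is $n/(m\kappa)$. Then $\ell=\lceil n/D\rceil$ is eventually admissible for every large fixed $D$. Take $\eta=1/30$, so that $(1+6\eta)/t\le0.4$. Theorem 6 and (5) give
$$\liminf\mathcal E_k\ge D^{-0.4-o(1)}-CD^{-1/2},$$
where $o(1)$ refers to $D\to\infty$. This is positive for large $D$. ∎

**Species.** Take the discrete metric on a countably infinite set, and classes of the form $(z,z)$. Then $\kappa=1$, and $P_N=\sum_zp_z(1-p_z)^{N-1}$ is the probability that the $N$th draw is a new species. With $\ell=1$ we are in Case A, which only needs each type to intrude on itself alone. So the proof of (c) applies. If $n\to\infty$ and $n\log n/N\to c<\infty$, the best worst-case error for this probability tends to $A(c)$.

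## 7. CHOICE OF A SIMILARITY MEASURE

### 7.1 Selection

**Corollary 7.** *Let $k=1$, $N\ge2n$ and $0<\delta<1$. Consider $K\ge2$ similarity measures with kissing numbers at most $\kappa$. Suppose that*
$$\lambda^4e^\lambda=\frac n{m\kappa\log(2K/\delta)}$$
*has a solution $\lambda\ge1$. With probability at least $1-\delta$, the measure with the largest $\hat P_\lambda$ has precision, at size $N$, within $Ce^{-\lambda n/N}$ of the best of the $K$.*

*Proof.* Apply Theorem 5(i) to each measure with $u=\log(2K/\delta)$. ∎

Choosing can be as hard as predicting. Add one real feature to every image, and let a second measure $S'$ be the distance on this feature alone.

On this feature, mix classes made of $m$ copies of a uniform point of $[0,1]$ with classes made of $m$ copies of the point 2. As the proportion varies, the precision of $S'$ takes every value in $[0,1]$. Set it to $(p_++p_-)/2$, and draw the new feature independently of the populations of Section 6.

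The right choice between $S$ and $S'$ now depends on the sign. By (16) and Section 6.4, the lower bound of Theorem 6 holds for the expected loss of precision, with its main term halved. Conversely, $S'$ has kissing number $2\le\kappa$, so Section 5.2 predicts both precisions. Under the hypotheses of Theorem 1, the better of these two measures can therefore be chosen with vanishing worst-case loss if and only if $\theta\to\infty$.

### 7.2 Design of Ground-truth Databases

The results give the following rules.

- **Count classes.** For a fixed norm and fixed $m$, a database of $cN/\log N$ classes predicts rank-one precision at size $N$ with best worst-case error tending to $A(c)\le e^{-c}$. Enlarging the classes of both databases does not extend the worst-case reach.
- **Keep the queries among the searched images.** Otherwise no guarantee survives when $N/n\to\infty$, even in the plane.
- **In high dimension, check for possible hubs.** For a norm with $m\kappa\ge n$, the worst-case rank-one error tends to the trivial value $1/2$ as $n$ and $N/n$ grow. A particular database may still support extrapolation: any upper bound on its $\hat\kappa$ can be used in Theorem 5(ii).
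- **Trying many measures costs little.** Their number $K$ enters Corollary 7 only through a factor of order $\log K$ multiplying $\kappa$.

## 8. CONCLUSIONS

For retrieval by example with a norm, $n$ labeled classes support distribution-free conclusions on databases of $N\ge3n$ classes exactly when $N$ is small compared with $n\log(n/m\kappa)$. We found the exponent of the error within this range at every fixed rank, and its limiting value at the edge of the range at rank one.

Two restrictions should be kept in mind. First, the lower bounds concern the worst case over all populations. Our hard examples are clustered, have designated queries, and have dependent images within a class. A parametric model such as that of [16], or a supply of unlabeled images, may allow longer extrapolation. Second, we do not know the exact limit curve for $k>1$, and we give no efficient algorithm for computing $\hat\kappa$.

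## 9. REFERENCES

[1] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

[4] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 3rd edition, 1999.

[5] L. Devroye and T. J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25, 1979.

[6] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

[7] J. Indritz. An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society*, 12, 1961.

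[8] A. Maurer. Concentration of the missing mass in metric spaces. arXiv preprint, 2022.

[9] B. Meivar and S. Avidan. Web scale on a budget: Tail-aware retrieval evaluation. arXiv:2610.17986, 2026.

[10] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, 2016.

[11] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[12] M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 11, 2010.

[13] L. Rocher, J. M. Hendrickx, and Y.-A. de Montjoye. A scaling law to model the effectiveness of identification techniques. *Nature Communications*, 16, 2025.

[14] Y. Slavutsky and Y. Benjamini. Predicting classification accuracy when adding new unobserved classes. In *International Conference on Learning Representations*, 2021.

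[15] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

[16] J.-P. Tarel and S. Boughorbel. On the choice of similarity measures for image retrieval by example. In *ACM Multimedia*, 2002.

[17] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *ACM Symposium on Theory of Computing*, 2016.

[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

[19] C. Zheng, R. Achanta, and Y. Benjamini. Extrapolating expected accuracies for large multi-class problems. *Journal of Machine Learning Research*, 19, 2018.
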